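# A Short Proof of the Convergence Theorem for the Hilbert Curve Projection Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Hilbert curve projection (HCP) distance of Li, Meng, Xu and Yu compares two distributions by matching their mass in the order in which a space-filling curve visits it. Their main theorem says that, for every boundedly supported measure on $\mathbb R^d$, the modified empirical HCP distance with the $L_p$ cost tends to zero almost surely and has mean $O(n^{-1/(2\max\{p,d\})})$. We give a short, self-contained proof. The distance is bounded by the errors in the masses of fixed arcs of the curve, and the number of sample points on an arc is binomial. One fourth-moment computation then gives both conclusions, with an explicit constant. The argument uses no inverse of the curve, no auxiliary sample and no theorem on empirical Wasserstein distances. We also prove the metric property directly, independently of the convergence theorem.

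## 1 Introduction

Many learning methods need a distance between distributions that respects geometry and is cheap to evaluate. The Wasserstein distance meets the first requirement. On the line it also meets the second, because the optimal matching is found by sorting. Sorting along the Hilbert curve extends this procedure to higher dimensions [2], and Li, Meng, Xu and Yu [1] turned it into the HCP distance between arbitrary measures with bounded supports.

The main guarantee for this distance is the convergence theorem [1, Theorem 3]. Its original proof first transfers the sampling problem to the parameter interval and then quotes two results on one-dimensional empirical measures. The transfer is the delicate step, because the curve is not injective and the measure may be concentrated on its multiple points. The metric property [1, Theorem 1] is then deduced using the convergence theorem.

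In this study, we show that the transfer is unnecessary. Let $A_s$ be the part of space that the curve has visited by time $s$. The modified empirical distance depends on the sample only through the masses $\mu_n(A_s)$. Since $A_s$ is a fixed set, $n\mu_n(A_s)$ is binomial, however often the curve revisits a point. With $r=\max\{p,d\}$, the proof is the chain

$$
\mathbb E\,\overline{\mathrm{HCP}}_p(\mu,\mu_n)^{4r}
\le L_\mu^{4r}\int_0^1\mathbb E\bigl(\mu_n(A_s)-\mu(A_s)\bigr)^4\,ds
\le \frac{L_\mu^{4r}}{n^2},
$$

where $L_\mu$ is four times the diameter of the bounding box. Taking roots gives the rate, and summing over $n$ gives almost sure convergence. We obtain Theorems 1–3 of [1], whose numbering we keep, for all boundedly supported measures and all real $p\ge1$.

## 2 Related Work and Preliminaries

### 2.1 Wasserstein distance

We write $\mathscr P_\infty(\mathbb R^d)$ for the boundedly supported Borel probability measures. Throughout,

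$$d\ge2,\qquad 1\le p<\infty,\qquad r=\max\{p,d\}.$$

The Wasserstein distance $\mathrm W_p(\mu,\nu)$ is the infimum of $(\mathbb E\|X-Y\|_p^p)^{1/p}$ over all pairs with $X\sim\mu$ and $Y\sim\nu$. The total variation distance is $\mathrm{TV}(\mu,\nu)=\sup_A|\mu(A)-\nu(A)|$. For $f:[0,1)\to\mathbb R^d$ we put $\|f\|_{L^p}=(\int_0^1\|f(t)\|_p^p\,dt)^{1/p}$.

We use three classical ideas:

- The area between two distribution functions equals the area between their inverses [6].
- This area can be estimated by pointwise binomial moments, as in Bobkov and Ledoux [5, Chapter 3].
- Fourth moments give almost sure convergence, as in Cantelli's proof of the strong law.

What we need from each is proved in the Appendix.

### 2.2 Other distances based on sorting

Bernton, Jacob, Gerber and Robert [2, Section 2.3.2] introduced the Hilbert distance between samples of equal size. They showed that it is a metric, and noted that it dominates $\mathrm W_p$ because sorting produces a coupling. Gerber, Chopin and Whiteley [3, Proposition 2] showed that the Hilbert curve has a Borel right inverse. Our proof of Theorem 1 combines these two ideas, using the smallest preimage, which also defines the Hilbert rank in [1].

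More recently, Zhang, Wang and Zhang [4] studied a distance built from recursive median splits. They give a pushforward lemma, a metric theorem and, for densities bounded above and below, a convergence rate. Their curve differs from the one considered here. We know of no earlier proof of the HCP convergence theorem other than that in [1].

## 3 Proposed Method

### 3.1 Hilbert curve and its arcs

The Hilbert curve is a continuous surjection $H:[0,1]\to[0,1]^d$. By construction, it maps each interval $[j2^{-dk},(j+1)2^{-dk}]\subset[0,1]$ onto a closed dyadic cube of side $2^{-k}$; see [7]. We assume nothing else about it.

For $\mu\in\mathscr P_\infty(\mathbb R^d)$, let $\widetilde\Omega_\mu=\prod_i[a_i,b_i]$ be the bounding box of its support. The rescaled curve is $H_\mu=a+(b-a)\odot H$, where $\odot$ is the coordinatewise product. When $a_i=b_i$, [1] either replaces $b_i$ by $a_i+1$ or runs a lower-dimensional curve in the other coordinates. Either convention may be fixed here.

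Put $L_\mu=4\|b-a\|_p$. The familiar locality of the curve takes the form

$$
\|H_\mu(u)-H_\mu(v)\|_p^{\,r}\le L_\mu^r\,|u-v|,\qquad u,v\in[0,1].\tag{1}
$$

The *arcs* of $H_\mu$ are the increasing compact sets

$$A_s=H_\mu([0,s]),\qquad 0\le s\le1.$$

### 3.2 Hilbert curve projection distance

Let $\mathcal K$ be the set of dyadic rationals in $[0,1]$. For a Borel probability measure $\rho$ on $\widetilde\Omega_\mu$, and for $s\in[0,1]$ and $t\in[0,1)$, define

$$
g_{\mu,\rho}(s)=\inf_{u\in\mathcal K,\ u\ge s}\rho(A_u),\qquad
g_{\mu,\rho}^{-1}(t)=\inf\{s\in[0,1]:g_{\mu,\rho}(s)>t\},
$$

and let $Q_{\mu,\rho}=H_\mu\circ g_{\mu,\rho}^{-1}$. The first index selects the curve, and the second selects the measure being sorted. In [1], $g_{\mu,\mu}$ is written $g_\mu$ and $g_{\mu,\mu_n}$ is written $\hat g_{\mu_n}$.

By continuity of the curve, the infimum over $\mathcal K$ has no effect:

$$
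g_{\mu,\rho}(s)=\rho(A_s).\tag{2}
$$

**Definition 1 ([1]).** The HCP distance and the modified HCP distance are

$$
\mathrm{HCP}_p(\mu,\nu)=\|Q_{\mu,\mu}-Q_{\nu,\nu}\|_{L^p},\qquad
\overline{\mathrm{HCP}}_p(\mu,\rho)=\|Q_{\mu,\mu}-Q_{\mu,\rho}\|_{L^p}.
$$

Each $Q_{\mu,\rho}$ is a bounded continuous function of a monotone function, so both quantities are well defined and finite.

**Theorem 1.** *$\mathrm{HCP}_p$ is a metric on $\mathscr P_\infty(\mathbb R^d)$, and $\mathrm W_p\le\mathrm{HCP}_p$.*

### 3.3 Arc masses and topology

The geometry enters the convergence theorem through one deterministic inequality.

**Theorem 2.** *For $\mu\in\mathscr P_\infty(\mathbb R^d)$ and every Borel probability measure $\rho$ on $\widetilde\Omega_\mu$,*

$$
\overline{\mathrm{HCP}}_p(\mu,\rho)^r\le L_\mu^r\int_0^1|\rho(A_s)-\mu(A_s)|\,ds.\tag{3}
$$

*In particular, if $\rho$ and $\mu$ have the same bounding box, then $\mathrm{HCP}_p(\mu,\rho)\le L_\mu\mathrm{TV}(\mu,\rho)^{1/r}$.*

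The last assertion is a quantitative form of [1, Theorem 2]. Inequality (3) corresponds to the bound by a one-dimensional $\mathrm W_1$ distance in [1]. Here its right side is expressed in the original space, where the sample is drawn.

### 3.4 Statistical convergence

We now state the main theorem.

**Theorem 3.** *Let $x_1,x_2,\ldots$ be independent with law $\mu\in\mathscr P_\infty(\mathbb R^d)$, and let $\mu_n=\frac1n\sum_{i=1}^n\delta_{x_i}$. Then $\overline{\mathrm{HCP}}_p(\mu,\mu_n)\to0$ almost surely, and for every $n\ge1$,*

$$
\mathbb E\,\overline{\mathrm{HCP}}_p(\mu,\mu_n)
\le\Bigl(\mathbb E\,\overline{\mathrm{HCP}}_p(\mu,\mu_n)^{4r}\Bigr)^{\frac1{4r}}
\le L_\mu\,n^{-\frac1{2\max\{p,d\}}}.
$$

The two-sample statements [1, Corollaries 3.1 and 3.2] follow. Take i.i.d. samples $x_1,\ldots,x_n$ from $\mu$ and $y_1,\ldots,y_m$ from $\nu$. List them as $x_{(i)}$ and $y_{(j)}$, in the order in which $H_\mu$ and $H_\nu$ first visit them. Let $\pi_{ij}$ be the length of $[\frac{i-1}n,\frac in)\cap[\frac{j-1}m,\frac jm)$. The two-sample modified HCP distance is

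$$
S_{n,m}=\Bigl(\sum_{i,j}\pi_{ij}\|x_{(i)}-y_{(j)}\|_p^p\Bigr)^{1/p}.
$$

**Corollary 3.1.** *For $\mu,\nu\in\mathscr P_\infty(\mathbb R^d)$, we have $S_{n,m}\to\mathrm{HCP}_p(\mu,\nu)$ almost surely as $n,m\to\infty$, and*

$$
\mathbb E\,|S_{n,m}-\mathrm{HCP}_p(\mu,\nu)|\le L_\mu n^{-1/(2r)}+L_\nu m^{-1/(2r)}.
$$

**Comparison with the existing proof.** We keep from [1] the use of locality to bound distances in space by differences of parameters. The simplifications are as follows.

- **No transfer of the sample.** The proof in [1] draws a new sample on $[0,1]$ with distribution function $g_\mu$. It needs a lemma, based on an outer-measure formula and an exceptional set of parameters, to show that the images have law $\mu$. Identifying $\hat g_{\mu_n}$ with the new empirical distribution function also requires the new points to avoid that exceptional set almost surely. Our proof of Theorem 3 needs neither fact.
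- **One estimate for both conclusions.** The proof in [1] invokes the almost sure convergence and the mean rate of the empirical $\mathrm W_1$ distance, and treats $p<d$ and $p\ge d$ separately for each. We use one binomial moment and no case distinction.
- **No asymptotics for the metric property.** In [1], Theorem 1 relies on the two-sample convergence, the consistency of empirical Wasserstein distances, and the metric property of $\mathrm W_p$. We use none of these.

### 3.5 Other space-filling curves

Once (1) is known, the proofs use only that inequality and surjectivity. They therefore apply to any $\alpha$-Hölder curve onto the box, with $r=\max\{p,1/\alpha\}$ and with $L_\mu$ its Hölder constant for $\|\cdot\|_p$. This covers the other curves discussed in [1].

All proofs, including those of (1) and (2), are in the Appendix.

## 4 Conclusion

The convergence theorem for the HCP distance follows from the locality of the curve, one exchange of integrals, and the fourth moment of a binomial variable. Working with the masses of arcs avoids any analysis of the multiple points of the curve.

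**Limitations and future work.** Like the theorem in [1], Theorem 3 concerns the modified distance, whose curve is fixed by $\mu$. If the bounding box is estimated from the sample, the arcs become random and their counts need not be binomial. That case requires a further argument.

## Appendix A: The Proofs of Theorems and Corollaries

### A.1 Preliminaries

**Proof of (1).** This is the standard argument. For $u\ne v$, choose $k\ge0$ with $2^{-d(k+1)}<|u-v|\le2^{-dk}$. The points $u,v$ lie in one interval $[j2^{-dk},(j+1)2^{-dk}]$, or in two such intervals with a common endpoint. Hence

$$\|H(u)-H(v)\|_\infty\le2\cdot2^{-k}\le4|u-v|^{1/d}\le4|u-v|^{1/r}.$$

Rescaling the coordinates gives (1). The same bound holds for a curve of lower dimension, so both conventions for degenerate boxes are covered. ∎

**Proof of (2).** Choose a nonincreasing sequence $u_j\in\mathcal K$ with limit $s$. A point of $\bigcap_jA_{u_j}$ has preimages $v_j\le u_j$, and any limit point of $(v_j)$ is a preimage in $[0,s]$. Thus $A_{u_j}\downarrow A_s$, and so $\rho(A_{u_j})\downarrow\rho(A_s)$. ∎

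**Measurability.** The set $\{(x,s):x\in A_s\}$ is compact, so $\mu_n(A_s)$ is jointly Borel in the sample and $s$. Also, $g^{-1}_{\mu,\mu_n}(t)<c$ holds exactly when $\mu_n(A_s)>t$ for some $s\in\mathcal K$ with $s<c$. So $g^{-1}_{\mu,\mu_n}(t)$ is jointly Borel in the sample and $t$, and all expectations below are defined.

### A.2 The proofs related to the HCP distance

The proofs of Theorems 2 and 3 do not use Theorem 1 or its proof.

**Proof of Theorem 1.** For $x\in\widetilde\Omega_\mu$, let $\tau(x)=\min\{s:H_\mu(s)=x\}$. The minimum exists because $H_\mu$ is continuous and onto. Since $\{\tau\le s\}=A_s$, the map $\tau$ is Borel. By (2), if $X\sim\mu$, then $\tau(X)$ has distribution function $g_{\mu,\mu}$.

Let $T$ be uniform on $[0,1)$. By inverse transform sampling, $g_{\mu,\mu}^{-1}(T)$ has the law of $\tau(X)$. Hence $Q_{\mu,\mu}(T)$ has the law of $H_\mu(\tau(X))=X$.

It follows that $\mu\mapsto Q_{\mu,\mu}$ is an injection into $L^p$, so the $L^p$ distance between the images is a metric. It also follows that $(Q_{\mu,\mu}(T),Q_{\nu,\nu}(T))$ is a coupling of $\mu$ and $\nu$, which gives $\mathrm W_p(\mu,\nu)\le\mathrm{HCP}_p(\mu,\nu)$. ∎

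**Proof of Theorem 2.** Write $F=g_{\mu,\mu}$ and $G=g_{\mu,\rho}$. Since $p\le r$, Jensen's inequality and (1) give

$$
\overline{\mathrm{HCP}}_p(\mu,\rho)^r
\le\int_0^1\|H_\mu(F^{-1}(t))-H_\mu(G^{-1}(t))\|_p^r\,dt
\le L_\mu^r\int_0^1|F^{-1}(t)-G^{-1}(t)|\,dt.
$$

The last integral is the area of the set of $(s,t)$ with $s$ strictly between $F^{-1}(t)$ and $G^{-1}(t)$. By monotonicity, $F^{-1}(t)<s<G^{-1}(t)$ implies $G(s)\le t<F(s)$, and likewise with $F$ and $G$ exchanged. The area is therefore at most $\int_0^1|F(s)-G(s)|\,ds$. With (2), this proves (3).

If the bounding boxes agree, then $H_\rho=H_\mu$, so $\overline{\mathrm{HCP}}_p(\mu,\rho)=\mathrm{HCP}_p(\mu,\rho)$. The integrand in (3) is at most $\mathrm{TV}(\mu,\rho)$, which gives the last assertion. ∎

**Proof of Theorem 3.** Fix $s$. The variables $\xi_i=\mathbf 1_{A_s}(x_i)-\mu(A_s)$ are i.i.d. and centered, with $\mathbb E\xi_i^4\le\mathbb E\xi_i^2\le\frac14$. Expanding the fourth power of their mean gives

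$$
\mathbb E\bigl(\mu_n(A_s)-\mu(A_s)\bigr)^4
=\frac{n\,\mathbb E\xi_1^4+3n(n-1)(\mathbb E\xi_1^2)^2}{n^4}\le\frac1{n^2}.
$$

Put $Z_n=\overline{\mathrm{HCP}}_p(\mu,\mu_n)$. Raise (3) to the fourth power, apply Jensen's inequality, and take expectations:

$$
\mathbb E Z_n^{4r}\le L_\mu^{4r}\int_0^1\mathbb E\bigl(\mu_n(A_s)-\mu(A_s)\bigr)^4\,ds\le\frac{L_\mu^{4r}}{n^2}.
$$

Hence $\mathbb EZ_n\le(\mathbb EZ_n^{4r})^{1/(4r)}\le L_\mu n^{-1/(2r)}$. Moreover, $\sum_nZ_n^{4r}$ has finite expectation. It is therefore finite almost surely, and so $Z_n\to0$ almost surely. ∎

**Proof of Corollary 3.1.** By (2), $g_{\mu,\mu_n}(s)$ is the fraction of sample points visited by time $s$. Thus $Q_{\mu,\mu_n}=x_{(i)}$ on $[\frac{i-1}n,\frac in)$, and similarly for the empirical measure $\nu_m$ of the second sample. So $S_{n,m}=\|Q_{\mu,\mu_n}-Q_{\nu,\nu_m}\|_{L^p}$. The triangle inequality in $L^p$ gives

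$$
|S_{n,m}-\mathrm{HCP}_p(\mu,\nu)|\le\overline{\mathrm{HCP}}_p(\mu,\mu_n)+\overline{\mathrm{HCP}}_p(\nu,\nu_m).
$$

Apply Theorem 3 to each term. ∎
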